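# Exact rates of greedy approximation of $\ell_q$-hulls in $L^p$, $1<p<2$, under a minimum eigenvalue condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider dictionaries on a probability space whose members have unit $L^2$ norm and $L^b$ norm at most a large constant ($2<b\le\infty$), and whose Gram matrices have smallest eigenvalue at least $\lambda\in(0,1)$. For $1<p<2$ and $0<q\le1$, the exact worst-case order of the $L^p$ error of the weak Chebyshev greedy algorithm on the $\ell_q$-hull is determined, with selection made among the $L^2$-normalized functions. The rate is always slower than the rate $m^{1/2-1/q}$ known for $p=2$. The lower bounds hold for exact greedy selection and for Gram matrices arbitrarily close to the identity. For uniformly bounded dictionaries there is a threshold at $p=4/3$. Below it the worst-case rate does not depend on $q$, and no number of steps depending only on the sparsity guarantees recovery of a sparse function.

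---

Procedures that add one predictor at a time and then refit are widely used in high-dimensional regression, where a loss $|x|^p$ with $p<2$ is a common robust alternative to the squared loss. Let $F=\{f_1,\dots,f_M\}$ be a dictionary of real functions on a probability space, and let

$$\mathcal F_q=\Big\{\sum_j\theta_jf_j:\ \sum_j|\theta_j|^q\le1\Big\},\qquad 0<q\le1,$$

be its $\ell_q$-hull. Write $F\in\mathcal D(b,B,\lambda)$ if $\|f_j\|_2=1$ and $\|f_j\|_b\le B$ for all $j$, and the Gram matrix of $F$ has smallest eigenvalue at least $\lambda$.

Gao, Ing and Yang [4, Theorem 2] showed that for such a dictionary every member of $\mathcal F_q$ has an $m$-term approximation with $L^p$ error $O(m^{1/2-1/q})$, for $1\le p\le2$. For $p=2$ they used the eigenvalue condition to prove that the weak orthogonal greedy algorithm attains this rate [4, Theorem 3]. We determine how much of the latter result survives for $p<2$.

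The $L^p$ form of that algorithm is Temlyakov's weak Chebyshev greedy algorithm. Its error on $\mathcal F_1$ is $O(m^{-1/p'})$, where $p'=p/(p-1)$ [9]. For uniformly bounded orthogonal systems it recovers $s$-sparse functions in $O(s^{p'-1}\log(s+1))$ steps [10, Example 1q]. The rate $m^{-1/p'}$ is optimal for dictionaries bounded only in $L^p$, because there even the best approximation can be that slow [3]. Lower bounds specific to the algorithm were obtained in [2] for $\ell^p(\ell^q)$ and for the Haar system under an equivalent norm. Nearly sharp entropy bounds for $p>2$ are given in [6]. These results do not determine the rate under an eigenvalue condition.

Section 1 gives an upper bound with three regimes. Section 2, the main part of the paper, constructs nearly orthonormal dictionaries that attain it in each regime. Section 3 derives the worst-case number of steps needed to recover a sparse function with coefficients of equal size.

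## 1. Greedy approximation bounds under the $L^p$ norm

Throughout, $1<p<2<b\le\infty$, and

$$\delta=\frac{1/p-1/2}{1-2/b},\qquad \alpha=\frac2{p'}-2\delta,\qquad 
U_m=\begin{cases}m^\alpha&\text{if }\alpha>0,\\ \log(m+1)&\text{if }\alpha=0,\\ 1&\text{if }\alpha<0.\end{cases}$$

For $b=\infty$ we have $\alpha=3-4/p$. In general $\alpha\le3-4/p<p-1$.

Let $J(x)=|x|^{p-1}\operatorname{sgn}x$. The *residual* of $f$ from a finite-dimensional space $V$ is the element $R$ of $f+V$ of least $L^p$ norm. It is characterized by $J(R)\perp V$. We call $\langle J(R),g\rangle$ the *correlation* of $g$, and its modulus the *score* of $g$.

*Weak Chebyshev Greedy Algorithm (WCGA).* Fix $0<\xi\le1$ and put $R_0=f$. For $m\ge1$:

(1) Select $\varphi_m\in F$ whose score for $R_{m-1}$ is at least $\xi$ times the largest score in $F$.

(2) Let $R_m$ be the residual of $f$ from $\operatorname{span}(\varphi_1,\dots,\varphi_m)$.

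For $p=2$ this is the algorithm of [4], with the same normalization.

**Theorem 1.** *Let $F\in\mathcal D(b,B,\lambda)$ with $\lambda>0$, and let $f\in\mathcal F_q$ with $0<q\le1$. Every run of the WCGA satisfies*

$$\|R_m\|_p\le C\,m^{-1/p'}\,U_m^{1-1/q},\qquad m\ge1,$$

*where $C$ depends only on $p,q,b,B,\lambda$ and $\xi$.*

**Remark.** Estimate (1) below is the bound of [9], restarted at step $i$. Hölder's inequality is used in (4) as it is in [4].

**Proof.** Let $A_i$ and $D_i$ be the $\ell_1$ and $\ell_2$ norms of those coefficients of $f$ whose functions are not selected in the first $i$ steps. Then $\|R_i\|_p^p=\langle J(R_i),f\rangle$ is at most $A_i$ times the largest score.

Since $|x-y|^p\le|x|^p-pJ(x)y+C|y|^p$, selecting a function of score $u$ lowers $\|R\|_p^p$ by at least $cu^{p'}$. Thus $z_h=(\|R_{i+h}\|_p/A_i)^p$ satisfies $z_{h+1}\le z_h-cz_h^{p'}$. So $z_h^{1-p'}$ grows at least linearly, and

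$$\|R_{i+h}\|_p\lesssim A_ih^{-1/p'}.\tag{1}$$

Let $i+h\le m$ and $R=R_{i+h}$. The eigenvalue condition bounds the $\ell_2$ norm of the coefficients of $R$ by $\lambda^{-1/2}\|R\|_2$. Hence

$$\|R\|_b\lesssim\sqrt m\,\|R\|_2+A_i.\tag{2}$$

If $A_i\le\sqrt m\|R\|_2$, interpolating $L^2$ between $L^p$ and $L^b$ gives $\|R\|_2\lesssim m^\delta\|R\|_p$. Otherwise $\|R\|_2\le A_im^{-1/2}$. In both cases

$$D_{i+h}\lesssim\|R_{i+h}\|_2\lesssim A_ih^{-1/p'}m^\delta.\tag{3}$$

With $\beta=(2-2q)/(2-q)<1$, Hölder's inequality gives

$$A_i\le D_i^\beta,\qquad\text{and}\qquad \beta(1/q-1/2)=1/q-1.\tag{4}$$

By (1), it suffices to prove $A_m\lesssim U_m^{1-1/q}$. For $\alpha<0$ this follows from $A_m\le1$. For $\alpha>0$, (3) and (4) show that the numbers $x_k=A_{2^k}2^{k\alpha(1/q-1)}$ satisfy $x_{k+1}\lesssim x_k^\beta$, so they are bounded.

Let $\alpha=0$, and put $A=A_{2^k}$. For $j>k$, interpolation between (1), (2) and (3) gives

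$$\|R_{2^j}\|_a\lesssim A\,2^{j(1/2-1/a)/(1-2/b)},\qquad p\le a\le b.$$

Using $a=\min(b,p')$ and its conjugate exponent, we get $|\langle R_{2^j},R_{2^{j'}}\rangle|\lesssim A^22^{-c|j-j'|}$. The average of $R_{2^{k+1}},\dots,R_{2^{k+T}}$ therefore has $L^2$ norm $O(A/\sqrt T)$. This average has the same coefficients as $f$ on the functions still unselected at step $2^{k+T}$, so

$$D_{2^{k+T}}\lesssim A_{2^k}/\sqrt T.\tag{5}$$

Take $k=T$. By (4), the numbers $x_T=A_{2^T}T^{1/q-1}$ satisfy $x_{2T}\lesssim x_T^\beta$. They are bounded along powers of $2$, which suffices because $A_m$ is nonincreasing. $\square$

## 2. Nearly orthonormal dictionaries that attain the bounds

**Theorem 2.** *Let $0<\eta<1$. There are positive constants $B_0,C_0,c,m_0$, depending only on $p,b,\eta$, with the following property. For all integers $m\ge m_0$ and $s\ge C_0U_m$, there is a dictionary of $m+s$ functions, with unit $L^2$ norms, $L^b$ norms at most $B_0$ and Gram eigenvalues in $[1-\eta,1+\eta]$, and there is a sum $f$ of $s$ of its members, such that the WCGA with $\xi=1$*

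* *has a unique choice at each of its first $m$ steps,*
* *selects none of the $s$ terms of $f$ in those steps, and*
* *has $\|R_m\|_p\ge c\sqrt{sU_m}\;m^{-1/p'}$.*

*Consequently, for $0<\lambda<1$, $0<\xi\le1$, $0<q\le1$ and $B$ large enough in terms of $p,b,\lambda$,*

$$\sup\|R_m\|_p\asymp m^{-1/p'}\,U_m^{1-1/q},\tag{6}$$

*where the supremum is over $F\in\mathcal D(b,B,\lambda)$, $f\in\mathcal F_q$ and all runs of the WCGA.*

**Remarks.** 1. For uniformly bounded dictionaries, the order in (6) is

$$m^{-1/p'}\times\begin{cases}m^{-(3-4/p)(1/q-1)}&\text{if }4/3<p<2,\\ (\log(m+1))^{-(1/q-1)}&\text{if }p=4/3,\\ 1&\text{if }1<p<4/3.\end{cases}$$

2. For every $p<2$ we have $\alpha<0$ when $b$ is close to $2$. So under the hypotheses of [4, Theorem 3] alone, with $\lambda<1$, the worst-case order is $m^{-1/p'}$ for every $q$.

3. Building a dictionary along a prescribed run, so that a sparse target is approximated slowly, is an idea from the Hilbert space examples for the pure greedy algorithm in [1,5,7]. In the present setting no Hilbert space example can exist, by [4].

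The proof has three parts. We first build a *clock*, a long run in which every selected function has the same score. We then use its steps to force a prescribed direction into the selected space. Finally, we force directions that move the residual onto thinner and thinner sets, which keeps the scores of the terms of $f$ small.

We work on the product of $[0,1]$ with countably many independent random signs and independent copies $X_k$ of the variable $X$ in Lemma 1 below. A *cell* is a subinterval of $[0,1]$, and distinct cells are disjoint. A *sign function* on a cell $E$ is $\sigma1_E/\sqrt{|E|}$, where each sign function has a sign $\sigma$ of its own. Two facts follow from the characterization of residuals.

(F1) A sign function has score zero while its sign occurs neither in the target nor in any selected function.

(F2) Suppose $f$ and $V$ are measurable for a $\sigma$-field, and all members of $W$ have conditional mean zero given it. Then for $w\in W$, the residual of $f+w$ from $V+W$ equals that of $f$ from $V$. We say that $W$ may be *discarded*.

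### 2.1. A long run with equal scores

The first lemma makes the $L^p$ problem exactly linear near a suitable target.

**Lemma 1.** *Let $X$ have density proportional to $(1-x^2)^{(1-p)/2}$ on $(-1,1)$. There is $\kappa>0$ such that $\mathbb E\,J(HX+t)=\kappa H^{p-2}t$ whenever $H>0$ and $|t|\le H$.*

**Proof.** Take $H=1$. The left side vanishes at $t=0$ and has derivative $(p-1)\mathbb E|X+t|^{p-2}$. This derivative is constant, by the case $\nu=2-p$ of the classical identity [8]

$$\int_{-1}^1|x-t|^{-\nu}(1-x^2)^{(\nu-1)/2}\,dx=\frac{\pi}{\cos(\pi\nu/2)},\qquad |t|<1,\ 0<\nu<1.\qquad\square$$

Since $2/p-1<2-p$, we can fix positive integers $l_1<l_2$ such that, with $L=l_1+l_2$,

$$l_2/l_1=L^\zeta,\qquad 2/p-1<\zeta<2-p.\tag{7}$$

Put $n_j=L^j$ and $a_j=n_j^{(1-\zeta)/2}$. The *blocks of level $j$* are the consecutive intervals of length $n_j$ that partition $\{1,\dots,n_k\}$.

**Lemma 2.** *There are positive constants $C_1\ge1$ and $\gamma_1,\dots,\gamma_{L-1}$ with the following property. For each $k\ge0$, the space $\mathbb R^{n_k}$ has an orthonormal basis consisting of a vector $d$ and vectors $d_{I,i}$, where $I$ is a block of some level $j\in[1,k]$, $1\le i<L$, and $d_{I,i}$ is supported in $I$. Define $Q$ by $Qd=n_k^{-\zeta}d$ and $Qd_{I,i}=\gamma_in_j^{-\zeta}d_{I,i}$. There is a path $x(t)$, $0\le t\le n_k$, with $x(0)=0$, such that $x(t)$ and $y(t)=a_kd-Qx(t)$ satisfy:*

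*(i) If $\nu-1\le t\le\nu$, then $x_\nu=t-\nu+1$ and $y_\nu=\nu-t$. For $\mu<\nu$, $y_\mu=0$. For $\mu>\nu$, $x_\mu=0$ and $0\le y_\mu\le1$.*

*(ii) $\langle x(t),d\rangle=t/a_k$. At each level $j$, the numbers $\langle x(t),d_{I,i}\rangle$ vanish for all but one block, and have modulus at most $C_1n_j/a_j$.*

*(iii) The entries of $d$ have modulus at most $1/a_k$, and those of $d_{I,i}$ at most $1/a_{j-1}$.*

**Proof.** For $k=0$ take $d=1$ and $x(t)=t$. For $k\ge1$, place a copy of the previous system on each block of level $k-1$. Identify the span of their vectors $d^{(1)},\dots,d^{(L)}$ with $\mathbb R^L$.

Let $\mathbf 1_1$ and $\mathbf 1_2$ be the indicator vectors of the first $l_1$ and the last $l_2$ coordinates, let $\mathbf 1=\mathbf 1_1+\mathbf 1_2$, and put

$$T=I-(1/l_1-1/l_2)\,\mathbf 1_2\mathbf 1_1^\top .$$

This matrix is lower triangular with unit diagonal, and

$$T\mathbf 1=\mathbf 1_1+L^{-\zeta}\mathbf 1_2,\qquad T^\top T\mathbf 1=L^{-\zeta}\mathbf 1,\qquad |T\mathbf 1|^2=L^{1-\zeta}.$$

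On $\mathbb R^L$ redefine $Q$ as $n_{k-1}^{-\zeta}TT^\top$. Then $d=T\mathbf 1/|T\mathbf 1|$ has eigenvalue $n_k^{-\zeta}$, and $a_kd=a_{k-1}T\mathbf 1$. Complete $d$ to an orthonormal eigenbasis of $\mathbb R^L$. This defines the vectors of level $k$ and the constants $\gamma_i$.

For $t=(i-1+\theta)n_{k-1}$ with $0\le\theta\le1$, let $z=(1,\dots,1,\theta,0,\dots,0)$, with $\theta$ in place $i$. Put

$$\bar x=\frac{n_{k-1}}{a_{k-1}}(T^\top)^{-1}z,\qquad \bar y=a_kd-Q\bar x=a_{k-1}T(\mathbf 1-z).$$

Then $\bar x_i=\theta n_{k-1}/a_{k-1}$ and $\bar y_i=a_{k-1}(1-\theta)$. The earlier entries of $\bar y$ and the later entries of $\bar x$ vanish. The later entries of $\bar y$ lie in $[0,a_{k-1}]$. Also $\langle\bar x,d\rangle=t/a_k$.

Define $x(t)$ by adding to $\bar x$ the component orthogonal to $d^{(i)}$ of the $i$th copy's path at time $\theta n_{k-1}$. On block $i$, both $x$ and $y$ agree with that copy. On earlier blocks $y=0$. On later blocks $x=0$, and $y$ is the copy's initial value times a number in $[0,1]$. This gives (i) and (ii).

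Part (iii) for $d$ follows from $y(0)=a_kd$. Each $d_{I,i}$ is a unit combination of disjointly supported vectors of that kind from level $j-1$, which gives the rest. $\square$

We now realize this system in $L^p$. Let $E_*$ be a cell of length $1/8$. Define $H_*,\kappa_*,t_*$ by

$$\kappa_*=\kappa H_*^{p-2},\qquad \kappa_*H_*\sqrt{|E_*|}=200,\qquad t_*=1+22/\kappa_*.$$

Sign functions on $E_*$ are called *springs*. Let $\Lambda\ge20t_*+100/\kappa_*$ and $\gamma_0=1$. For $j\ge1$ and $0\le i<L$, choose heights $H_{j,i}$ and cells $E_{j,i}$ with

$$\kappa H_{j,i}^{p-2}=\gamma_in_j^{-\zeta}/\Lambda,\qquad H_{j,i}\sqrt{|E_{j,i}|}=2C_1\Lambda n_j/a_j.$$

Then $|E_{j,i}|\asymp\Lambda^{-2(p-1)/(2-p)}n_j^{1-\zeta p/(2-p)}$. By (7), we may fix $\Lambda$ so large that these lengths sum to at most $1/8$. We lay out two disjoint copies of this collection of cells, including $E_*$: one for even $k$ and one for odd $k$.

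*Clock $k$* uses the cells $E_*$, $E_{k,0}$, and $E_{j,i}$ with $j\le k$ and $i\ge1$, from its copy. Identify $d$ with a sign function on $E_{k,0}$, and each $d_{I,i}$ of level $j$ with a sign function on $E_{j,i}$. The coordinate vectors become orthonormal *clock functions* $e_1,\dots,e_{n_k}$. Let $h_k$ equal $X_k$ times the corresponding height on each cell of the clock, and zero elsewhere. Put

$$F_k=h_k+\Lambda(n_k/a_k)\,d.$$

**Lemma 3.** *Suppose that on the cells of clock $k$, the function $Z$ involves neither $X_k$ nor the signs of the clock or of its springs, and is at most half the height in modulus.*

*(a) For $0\le\tau\le\Lambda$, consider the residual of $F_k+Z-\tau e_\nu$ from $\operatorname{span}(e_1,\dots,e_{\nu-1})$. The correlation of $e_\nu$ is $1-\tau/\Lambda$, and that of each later $e_\mu$ lies in $[0,1]$.*

*(b) If $w_i$ are springs and $\sum|\kappa_*t_i|\le100$, then $\langle J(F_k+Z-\sum t_iw_i),w_j\rangle=-\kappa_*t_j$.*

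*(c) We have $\|e_\nu\|_\infty\lesssim1$. The $L^p$, $L^2$ and $L^\infty$ norms of both $h_k$ and $F_k$ have the orders $n_k^{1/p}$, $n_k/a_k$ and $n_k^{\zeta/(2-p)}$, respectively.*

**Proof.** Put $t=\nu-1+\tau/\Lambda$ and $R=F_k+Z-\Lambda x(t)$. By Lemma 2(ii), $|R-h_k|$ is at most the height on each cell of the clock. Integrate out $X_k$ using Lemma 1, and note that $Z$ is orthogonal to the sign functions. The vector of correlations is then

$$Q\big((n_k/a_k)d-x(t)\big)=y(t).$$

By Lemma 2(i), $R$ is the required residual and (a) holds. Part (b) follows from Lemma 1 in the same way.

For (c), note that $H_{j,i}\asymp n_j^{\zeta/(2-p)}$, $|E_{j,i}|H_{j,i}^p\asymp n_j$ and $|E_{j,i}|H_{j,i}^2\asymp(n_j/a_j)^2$. On $E_{j,i}$, Lemma 2(iii) and (7) give $|e_\nu|\lesssim H_{j,i}/n_j\lesssim1$. $\square$

### 2.2. Forcing a direction into the selected space

Let $c_0=\sqrt{0.99}$. Let $E_0$ be a further cell, whose length is a small constant depending on $p$.

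**Lemma 4.** *Let $n=n_k$. Suppose that the target $f$ equals $F_k+Z$ on the cells of clock $k$, with $Z$ as in Lemma 3, and vanishes on $E_0$. Let the space selected so far be $V_0=\operatorname{span}(e_1,\dots,e_{\nu_0})+V'$, and let $\|P\|_2=1$. Assume that $V'$ and $P$ vanish on all these cells, and that*

$$\operatorname{dist}_p(f,V_0)\le n^{C_2},\qquad \operatorname{dist}_p(P,V_0)\ge n^{-C_2}.$$

*Let $N\ge N_0(p)$. Suppose that at least $CN\log n$ clock functions remain, or at least $C(N+\log n)$ if $P$ has score zero, where $C=C(p,C_2)$.*

*Then there is an orthonormal sequence that uses at most that many of the next clock functions. Its span is the span of these clock functions, $P$, some new springs, and some combinations of new sign functions on $E_0$. It has the following properties.*

*(i) When its members are selected in order, each has at its turn a score at least $c_0$ and at least that of every later member. The unused clock functions have scores at most $1$ throughout.*

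*(ii) Each member equals $xe_\nu+yP/\sqrt N$ plus a uniformly bounded combination of new sign functions. Here either $(x,y)=(c_0,0)$, or $|x|\le1/10$ and $|y|\le1$.*

**Proof.** Take sign functions $\omega_1,\dots,\omega_N$ on $E_0$, with average $\bar\omega$, and put

$$g_i=P/\sqrt N+\omega_i-\bar\omega.$$

These functions are orthonormal, and their span contains $P$. Moreover $\|g_i\|_p\le N^{-1/2}+2|E_0|^{1/p-1/2}$, which we can make as small as we wish.

Let $\Psi(x)=\operatorname{dist}_p(f-x,V_0)^p/p$. Correlations are the directional derivatives of $-\Psi$. Since the supports are disjoint, $\Psi$ is a sum of three convex functions: one of the clock coefficients of $x$, one of its spring coefficients $t_i$, and one of its coefficients on the $g_i$.

In the *linearized problem*, the second function is replaced by $\kappa_*\sum t_i^2/2$. A minimizer over an affine subspace for either problem is also one for the other, with the same correlations, provided its spring scores sum to at most $100$. This follows from Lemma 3(b), because the gradient of a strictly convex function is injective.

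For a unit vector $v$, let $Y_v(t)$ be its correlation, in the linearized problem, for the residual of $f-tv$ from the currently selected space. This function is continuous and nonincreasing. Call $v$ *firm* if $Y_v(t_*)\le-10$.

*The construction.* We keep a pool, initially $\{g_1,\dots,g_N\}$, and perform rounds until it is empty. At most one element of the pool differs from the original $g_i$; we call it the *remainder*.

*Type I.* If the largest score in the pool exceeds $c_0$, remove an element with that score and make it the next member.

*Type II.* Otherwise, let $g$ be the remainder, or any pool element if there is no remainder. Choose its sign so that its correlation is nonnegative. If $g$ is firm, remove it and put $v=g$. If not, take a new spring $w'$, put $v=(g+w')/\sqrt2$, and replace $g$ in the pool by the remainder $(g-w')/\sqrt2$. In this case $Y_v(t)\le1-\kappa_*t/2$ for $t\ge0$, so $v$ is firm in both cases. With the next clock function $e$ and a new spring $w$, put $\bar e=e/10-c_0w$. The next three members are

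$$\varphi'=c_0e+w/10,\qquad \varphi''=(\bar e+v)/\sqrt2,\qquad \varphi'''=(\bar e-v)/\sqrt2.\tag{8}$$

They span the same space as $e,w,v$.

Suppose a remainder arose from $g_i$ by $j$ replacements. It has coefficient $\pm2^{-j/2}$ on $g_i$, and its spring coefficients have absolute sum less than $5/2$. This proves (ii). Its orthogonal complement in the span of $g_i$ and its $j$ springs has been selected. So if its correlation is $Y$, then

$$g_i\text{ has score }2^{-j/2}|Y|,\quad\text{and the scores of its springs sum to at most }\tfrac52|Y|.\tag{9}$$

In particular, the two problems agree at the start of every Type II round.

*The order of selection.* Let $M_*$ be the largest score in the pool at a given moment. By (F1), every member of a round not yet begun has score at most

$$\max\{c_0,\ M_*,\ (1/10+M_*)/\sqrt2\}=\max\{c_0,M_*\},\tag{10}$$

as long as the unused clock functions have scores at most $1$. By Lemma 3(a), this holds at the start of each round, and $e$ then has correlation $1$. This settles Type I rounds and the choice of $\varphi'$.

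Now suppose $\varphi'$ has been selected, and subtract $t\bar e$ from the target. Write $Y=Y_{\bar e}(t)$. The correlations of $e$ and $w$ are $Y/10$ and $-c_0Y$. Their coefficients are therefore $\Lambda(1-Y/10)$ and $c_0Y/\kappa_*$. Taking the component along $\bar e$ gives

$$Y_{\bar e}(t)=\frac{\Lambda/10-t}{\Lambda/100+c_0^2/\kappa_*}\in[5,10],\qquad 0\le t\le t_*.$$

The coefficient of $e$ lies in $[0,\Lambda]$, so Lemma 3(a) justifies this computation and bounds the later clock scores by $1$. At $t=0$ the correlations of $v$ and of the pool are unchanged. Hence $\varphi''$ has score at least $5/\sqrt2$, and at least that of $\varphi'''$. It is a correct second choice.

After $\varphi''$ is selected, $\bar e$ and $v$ have a common coefficient $t$, determined by $Y_{\bar e}(t)+Y_v(t)=0$. Since $0\le Y_v(0)\le1$ and $v$ is firm, $t\in(0,t_*]$. So $\varphi'''$ has score $\sqrt2\,Y$, where $Y=Y_{\bar e}(t)\in[5,10]$. We compare this with the pool.

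If $v=(g+w')/\sqrt2$, the correlations of $g$ and $w'$ are at most $1$ and $0$, respectively, and their sum is $-\sqrt2\,Y$. The new remainder thus has score at most $Y+\sqrt2<\sqrt2\,Y$. In both cases, (9) bounds the sum of the spring scores by $10+16+\frac52\cdot15<100$. So these computations are valid for the true problem.

For an original $g_i$ still in the pool, let $R^0$ and $R^1$ be the residuals of $f$ and $f-tv$ from the space selected at the start of the round. They give the correlation of $g_i$ at the start of the round and at present. Since $p'>2$,

$$\|J(R^0)-J(R^1)\|_{p'}^{p'}\lesssim\langle J(R^0)-J(R^1),R^0-R^1\rangle=t\,(Y_v(0)-Y_v(t))\le11t_*.$$

If $|E_0|$ is small and $N_0$ is large, the score of $g_i$ has therefore changed by at most $1$, and is at most $2$. By (10), $\varphi'''$ is a correct third choice. This proves (i).

*The number of rounds.* Suppose $x$ minimizes $\Psi$ over $\tau g_i$ plus the span of some of the other $g_{i'}$, and that $g_i$ has score at most $1$ there. Convexity gives $\Psi(x)\le\Psi(0)+|\tau|$. Write $x=uP+\omega$, with $\omega$ supported on $E_0$. By Khintchine's inequality,

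$$\Psi(uP)+c\|\omega\|_2^p\le\Psi(0)+|\tau|,\qquad |\tau|\le|u|+\|\omega\|_2.$$

Since $p\Psi(uP)\ge(|u|n^{-C_2}-n^{C_2})_+^p$, we obtain $|\tau|\le\rho$ with $\rho=n^{O(1)}$.

Suppose in addition that $P$ had score zero, and that some $g_{i'}$ with $i'\ne i$ is absent from $x$. Then $\Psi(uP)\ge\Psi(0)$ and $|\tau|=|\langle x,g_i-g_{i'}\rangle|\le\sqrt2\|\omega\|_2$. In this case we may take $\rho=O(1)$.

Now let a remainder $g$ arise from $g_i$ by $j\ge7$ replacements, with $2^{j/2}\ge\rho$. If $g$ were not firm, then $|Y_g(t_*)|\le10$. By (9), $g_i$ would have score at most $1$, so its coefficient would be at most $\rho$ in modulus. Taking the component along $g$ would give

$$t_*\le2^{-j/2}\rho+10/\kappa_*<t_*,$$

a contradiction. So each $g_i$ uses $O(\log n)$ clock functions. If $P$ had score zero, each $g_i$ except the last uses $O(1)$. $\square$

A clock function that is not needed can be used up by a round (8) in which $v$ is a new spring. Properties (i) and (ii) hold for such a round by the same argument.

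### 2.3. Assembling the example

**Proof of Theorem 2.** Put $\eta_0=\eta/20$. Let $k_1$ be least with $n_{k_1}\ge m$, and let

$$U=C_3\sum_{k=0}^{k_1}n_k^\alpha,$$

where $C_3\ge\eta_0^{-2}$ is a large constant. Then $U$ has the order of $U_m$. The implied constants below do not depend on $C_3$. Let $k_0$ be least with $n_{k_0}\ge U^{1/(p-1)}$. Since $\alpha<p-1$, we have $k_0\le k_1$ for large $m$.

Let $S_0$ be the $L^2$-normalized indicator of a new cell of length $1/U$. For $k_0\le k\le k_1$, let $S_k$ be that of a new cell of length $n_k^{-1/(1-2/b)}$, so that

$$\|S_k\|_b=\sqrt{n_k},\qquad \|S_k\|_p=n_k^{-\delta}.$$

Let the $z_k$ be sign functions on one more cell, of length $1/8$. All the cells fit in $[0,1]$ when $C_3$ is large. Define

$$r_k=\sqrt U/n_k,\qquad \varepsilon_k=\sqrt{n_k^\alpha/U},\qquad f^\circ=S_0+\sum_{k=k_0}^{k_1}r_kF_k,$$

$$P_k=\sqrt{1-\eta_0^2}\,S_k+\eta_0z_k,\qquad P_k'=\sqrt{1-\varepsilon_k^2}\,z_k+\varepsilon_kS_0.$$

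Then $\sum\varepsilon_k^2\le\eta_0^2$. Eliminating $z_k$ and using $\delta+\alpha/2=1/p'$, we get

$$\operatorname{dist}_p\big(S_0,\operatorname{span}(P_k,P_k')\big)\le\frac{n_k^{-\delta}}{\eta_0\varepsilon_k}=\frac{\sqrt U\,n_k^{-1/p'}}{\eta_0}.\tag{11}$$

Lemma 3(c) and (7) give

$$\|f^\circ\|_\infty\lesssim\sqrt U,\qquad \|f^\circ-S_0\|_2\lesssim\sqrt U/a_{k_0}\le U^{\frac12-\frac{1-\zeta}{2(p-1)}}.$$

The last exponent is negative. So $\hat f=f^\circ/\|f^\circ\|_2$ satisfies $\|\hat f-S_0\|_2\le\eta_0$ for large $C_3$.

*The dictionary.* With new signs $\sigma_1,\dots,\sigma_s$ and their average $\bar\sigma$, put

$$\psi_i=\hat f/\sqrt s+\sigma_i-\bar\sigma,\qquad f=\sum_{i=1}^s\psi_i=\sqrt s\,\hat f.$$

The $\psi_i$ are orthonormal, and they are uniformly bounded when $s\ge U$.

The other members are produced in stages $k=k_0,\dots,k_1$. Scaling the target does not affect the selection, so in stage $k$ we work with $f^\circ/r_k$ and write $n=n_k$. Using clock $k$, apply Lemma 4 successively to:

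1. $P=h_{k-1}/\|h_{k-1}\|_2$, with $N=\lfloor n/\log^2n\rfloor$ (omitted when $k=k_0$);
2. $P=P_k$, with $N=\lfloor c_1n\rfloor$ for a small constant $c_1$;
3. $P=P_k'$, with $N=\lfloor n/\log^2n\rfloor$.

Then use up the remaining functions of clock $k$.

We check the hypotheses of Lemma 4. For $j\le k-2$, the function $h_j$ and all functions of clock $j$ lie in the selected space. By (F2) they may be discarded, together with all springs and all functions on $E_0$ used so far. Clock $k-1$ lives on the other copy of the cells. What remains of the target on the cells of clock $k$ is $F_k+Z$, where $Z$ comes from $h_{k+2},h_{k+4},\dots$. Its modulus is at most $\sum_{i\ge1}L^{-2i}\le1/2$ times the height.

By (11) for $k-1$, or by $\|S_0\|_p=U^{1/2-1/p}$ when $k=k_0$, every residual $R$ in this stage satisfies

$$\|R\|_p\lesssim r_k^{-1}\sqrt U\sum_{j\ge k-1}n_j^{-1/p'}\lesssim n^{1/p}.\tag{12}$$

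For the three applications, consider respectively the functions

$$h_{k-1}/\|h_{k-1}\|_2,\qquad S_k,\qquad \sqrt{1-\eta_0^2}\,z_k-\eta_0S_k.$$

Each is orthogonal to the selected space, has inner product at least $1/2$ with $P$, and is bounded by $n^{O(1)}$. This gives $\operatorname{dist}_p(P,V_0)\ge n^{-O(1)}$.

Finally, $P_k$ has score zero when its turn comes: the residual vanishes on the support of $S_k$, and (F1) applies to $z_k$. So the $n$ clock functions suffice if $c_1$ is small and $C_3$ is large.

*The run.* In stage $k$, the member whose turn it is has score at least $c_0$, and at least that of the later members of the same application. We bound the scores of all other unselected members.

For $j>k$, the residual on $E_{j,0}$ is still $(r_j/r_k)F_j$. By (F1) and Lemma 3(a), the functions of clock $j$ have scores at most $1$. By (12), every unit vector has score $O(n^{1/p'})$. Since $p'>2$, this is at most $\sqrt N/2$ for every $N$ used in this or a later stage. By Lemma 4(ii), all members from later applications, and from the rounds that use up clock functions, have scores at most $c_0$.

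For the terms of $f$, we have $\langle J(R),f^\circ\rangle=r_k\|R\|_p^p\lesssim\sqrt U$. So each $\psi_i$ has score $O(\sqrt{U/s})$, which is at most $1/2$ when $C_0$ is large. Hence the constructed order is a run of the WCGA with $\xi=1$, and it selects no $\psi_i$.

*The error.* Stage $k$ has at least $n_k$ steps. No function selected up to its end involves $X_k$. Replacing $X_k$ by $-X_k$ preserves the norm of the residual and changes it by twice its $h_k$ term. Therefore, for the target $f$ and up to the end of stage $k$,

$$\|R\|_p\gtrsim\sqrt s\,r_k\|h_k\|_p\asymp\sqrt{sU}\,n_k^{-1/p'}.\tag{13}$$

Taking $k=k_1$ gives the required bound at step $m$.

*Norms and eigenvalues.* All members have unit $L^2$ norm. The three directions in stage $k$ have $L^b$ norms $O(a_k)$, $O(\sqrt n)$ and $O(1+n^{\alpha/2})$. Each of these is $O(\sqrt N)$ for the corresponding $N$. By Lemma 4(ii), all members are bounded in $L^b$.

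In the formulas for the members, replace $\hat f,P_k,P_k'$ by $S_0,S_k,z_k$, respectively. The result is an orthonormal system. The dictionary is its image under the linear map $\Gamma$ that reverses these replacements and fixes the orthogonal complement of $S_0$, the $S_k$ and the $z_k$. We have

$$\|\Gamma-I\|\le\|\hat f-S_0\|_2+2\eta_0+2\Big(\sum\varepsilon_k^2\Big)^{1/2}\le\eta/4.$$

So the Gram eigenvalues lie in $[1-\eta,1+\eta]$.

*Removing ties.* Keep only the $\psi_i$ and the first $m$ selected functions $\varphi_j$. Replace $\varphi_j$ by $\sqrt{1-\pi_j^2}\,\varphi_j+\pi_j\sigma_j'$, where the $\sigma_j'$ are new signs and $\pi_j>0$. This preserves the unit norms and the eigenvalue interval.

Until the $j$th function is selected, its score is multiplied by $\sqrt{1-\pi_j^2}$. The residual before step $i$ depends continuously on $\pi_1,\dots,\pi_{i-1}$. Choose $\pi_m,\pi_{m-1},\dots,\pi_1$ in this order, each sufficiently small. Then the $i$th function is the unique choice at step $i$, and the error decreases by at most a factor $2$. This proves the first assertion.

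For (6), take $\eta=1-\lambda$, $s=\lceil C_0U_m\rceil$, and the target $s^{-1/q}f\in\mathcal F_q$. A run with $\xi=1$ is a run for every $\xi$, so the lower bound follows for $m\ge m_0$. It follows for smaller $m$ because $\|R_m\|_p$ is nonincreasing. Theorem 1 gives the upper bound. $\square$

## 3. Consequences for exactly sparse functions

Let $N(s)$ be the supremum of the number of steps that the WCGA takes to reach zero residual. The supremum is over $F\in\mathcal D(b,B,\lambda)$, all targets with $s$ nonzero coefficients of equal modulus, and all runs.

**Corollary 1.** *Let $0<\lambda<1$ and $0<\xi\le1$, and let $B$ be large enough in terms of $p,b,\lambda$. For all large $s$,*

$$N(s)\asymp s^{1/\alpha}\ \text{ if }\alpha>0,\qquad \log N(s)\asymp s\ \text{ if }\alpha=0,\qquad N(s)=\infty\ \text{ if }\alpha<0.$$

*If $\alpha<0$, there are also a single infinite dictionary satisfying the same bounds, a finite sum $f$ of its members, and a run with $\xi=1$ (ties allowed) such that $\|R_m\|_p\ge cm^{-1/p'}$ for every $m$.*

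**Proof.** The lower bounds follow from Theorem 2. For the upper bounds, let the coefficients have modulus $1$, so that $A_i=D_i^2$ counts the unselected terms.

Suppose $\alpha>0$. By (3), within the first $m$ steps this count is halved in $O(A_i^{p'/2}m^{\delta p'})$ steps. The total is $O(s^{p'/2}m^{\delta p'})$, which is at most $m$ once $m^\alpha\ge Cs$.

Suppose $\alpha=0$. By (5), the count at step $2^k$ is halved by step $2^{k+T}$, with $T=O(A_{2^k})$. These values of $T$ sum to $O(s)$.

If $\alpha<0$, the series defining $U$ converges, and the construction can be carried out with $k_1=\infty$. The last assertion then follows from (13). $\square$

We end with a comparison to orthogonal systems. For uniformly bounded orthonormal dictionaries, $O(s^{1/(p-1)}\log(s+1))$ steps suffice for every $p\in(1,2)$ [10]. If the Gram matrix may differ from the identity by any fixed amount, and the uniform bound is large enough, the worst case becomes $s^{p/(3p-4)}$ for $p>4/3$, exponential in $s$ at $p=4/3$, and infinite for $p<4/3$. The orthogonal estimate uses a uniform bound on the dual system, which an eigenvalue condition does not supply.

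Some authors normalize the dictionary in $L^p$ before comparing scores. In $\mathcal D(b,B,\lambda)$ the two normalizations differ by bounded factors. So Theorem 1 holds for that version for every $\xi$, and our lower bounds hold for it when $\xi$ is sufficiently small. We have not proved the lower bounds for $\xi=1$ under that normalization.
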